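\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\osc}{\operatorname{osc}}

\title{A Short Proof of the Uniform Error Bound for the\\ Neural Parametric Fokker--Planck Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Li, Zha and Zhou proved that the neural parametric Fokker--Planck equation approximates the Fokker--Planck equation in the $L^2$-Wasserstein distance, uniformly in time. Their proof differentiates this distance along the two flows and uses the displacement convexity of relative entropy. We give a shorter proof that needs no calculus on Wasserstein space. The parametric solution is integrated against a test function built from the backward Kolmogorov equation, and the projection error is absorbed by completing a square. This recovers all three cases of their theorem, with a better exponent for nonconvex potentials. The same computation applies to any path of parameters, so it also bounds the error of the forward Euler scheme, without an upper bound on the Hessian of the potential.
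\end{abstract}

\section{Introduction}
A particle diffusing in a potential $V\in C^2(\R^d)$ with diffusion coefficient $D>0$ has a density governed by the Fokker--Planck equation
\begin{equation}\label{FPE}
\partial_t\rho_t=\nabla\cdot(\rho_t\nabla V)+D\Delta\rho_t .
\end{equation}
Its equilibrium is the Gibbs density $\rho_*\propto e^{-V/D}$. For large $d$, Liu, Li, Zha and Zhou \cite{LLZZ} proposed to approximate $\rho_t$ by a generative model, and they bounded the resulting error for all times. Our goal is a simpler proof of that bound.

\subsection{Neural parametric Fokker--Planck equation}
Let $\rho_\theta$ be the density of the pushforward of a reference distribution $p$ by a map $T_\theta$, for instance a normalizing flow. Put $H(\theta)=D\,\KL(\rho_\theta\|\rho_*)$, where $\KL$ is the Kullback--Leibler divergence. The method of \cite{LLZZ} replaces \eqref{FPE} by the ODE
\begin{equation}\label{ODE}
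\dot\theta_t=-G(\theta_t)^{-1}\nabla_\theta H(\theta_t),
\end{equation}
with the Gram matrix $G$ recalled in section \ref{sec:para}. There are two sources of error: the initial distance $E_0=W_2(\rho_{\theta_0},\rho_0)$, and the largest squared error $\delta_0$ made in projecting the velocity field of \eqref{FPE} onto the model.

\subsection{Sketch of the analysis}
The result in question is the Main Theorem of \cite{LLZZ}, numbered 5.11 there.

\begin{mainthm}[Uniform approximation error]
Let $V$ be a bounded perturbation of a strongly convex function, with $\nabla^2V\succeq\lambda I$, and let $E_0$ and $\delta_0$ be small. For all $t\ge0$,
\[
W_2(\rho_{\theta_t},\rho_t)\le
\begin{cases}
\max\{\sqrt{\delta_0}/\lambda,\,E_0\}, & \lambda>0,\\[3pt]
\dfrac{\sqrt{\delta_0}}{\mu}\log\dfrac{B}{\sqrt{\delta_0}+E_0}+E_0, & \lambda=0,\\[9pt]
A\sqrt{\delta_0}+B^{1-\alpha}\big(E_0+\sqrt{\delta_0}/|\lambda|\big)^{\alpha},\quad \alpha=\dfrac{\mu}{|\lambda|+\mu}, & \lambda<0.
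\end{cases}
\]
\end{mainthm}

Section \ref{sec:error} gives the precise statement. The constants $A$ and $B$ are those of \cite{LLZZ}, after the correction of a misprint in $B$; Appendix \ref{app} shows that this correction is necessary. The rate $\mu$ may be taken equal to the rate $\mu_D$ of \cite{LLZZ}, or as large as $2\mu_D$.

As in \cite{LLZZ}, the theorem combines two estimates. One says that both solutions are near $\rho_*$ at late times. For this easier estimate we keep the entropy argument of \cite{LLZZ}, in condensed form. The other compares the solutions over a finite time, and this is where our proof is different.

\subsection{Major simplifications}
\begin{itemize}
\item (No Wasserstein calculus) The finite time estimate in \cite{LLZZ} rests on the formula for the derivative of $W_2^2$ along two curves \cite[Theorem 23.9]{Villani}, on the geodesic equations, and on displacement convexity. We use none of these, and no optimal transport map. We differentiate only a linear quantity $\int f_s\rho_{\theta_s}$, where $f_s$ is a bounded $C^2$ function.
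\item (No crossing time) The time at which the two estimates meet need not be located. For $\lambda<0$ we take their geometric mean, and for $\lambda=0$ we switch between them at an explicit time.
\item (One argument for continuous and discrete time) The forward Euler scheme is treated in \cite{LLZZ} by a separate argument of several pages. Here its error bound follows from the finite time estimate and a triangle inequality.
\end{itemize}
We quote only textbook facts: Kolmogorov's backward equation, Kantorovich duality with the Hopf--Lax formula, and three inequalities for $\rho_*$ that \cite{LLZZ} also quotes.

\subsection{Literature review}
Our test function, a diffusion semigroup applied to a Hamilton--Jacobi subsolution, is borrowed from Kuwada \cite{Kuwada}. He used it to deduce Wasserstein contraction from gradient bounds; see also \cite{AGS15}. The use of Hamilton--Jacobi equations for transport inequalities goes back to \cite{OV,BoGL}. Natile, Peletier and Savar\'e \cite{NPS} proved contraction for Fokker--Planck equations by duality and the backward equation. Manita \cite{Manita} extended their method to two different drifts, for bounded costs. Our contribution is to observe that Kuwada's function, run with a suitable change of time, absorbs the residual of \eqref{ODE} with exactly the constant required.

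There are other ways to compare two Fokker--Planck evolutions. Morange \cite{Morange} treats Lipschitz coefficients, both by synchronous coupling and by differentiating the dual problem at the optimal potentials. The residual of \eqref{ODE} is controlled only in $L^2(\rho_{\theta_t})$. To couple, one would first have to construct a diffusion with this rough drift and with marginals $\rho_{\theta_t}$, which is the content of the superposition principle \cite{Trevisan}. We avoid that theorem as well. Carrillo, Gwiazda and Skrzeczkowski \cite{CGS} compare solutions of general continuity equations when one equation generates a Lipschitz semigroup.

Among the successors of \cite{LLZZ}, Jin et al.\ \cite{Jin} give a short particle proof of a finite time bound for parameterized gradient flows. It assumes a Lipschitz Wasserstein gradient, which excludes \eqref{FPE}; for that equation they prove an entropy estimate. Residual bounds in relative entropy, over finite times, appear in \cite{BV}.

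\subsection{Organization of this paper}
Section \ref{sec:background} collects the classical facts. Section \ref{sec:para} writes \eqref{ODE} as a Fokker--Planck equation with a residual. The error bounds are proved in section \ref{sec:error}, and section \ref{sec:discussion} describes a further consequence of the method.

\section{Background on the Fokker--Planck equation}\label{sec:background}
Throughout, as in \cite[Theorem 5.11]{LLZZ}, we assume
\begin{equation}\label{V}
\nabla^2V\succeq\lambda I,\qquad V=U+\phi,\qquad \nabla^2U\succeq KI,\qquad \osc(\phi)=\sup\phi-\inf\phi<\infty,
\end{equation}
with $U,\phi\in C^2(\R^d)$, $\lambda\in\R$ and $K>0$. All probability measures have finite second moments and are identified with their densities when these exist.

\subsection{As the density evolution of a stochastic differential equation}
Let $L=D\Delta-\nabla V\cdot\nabla$, and let $X_t^x$ solve
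\[
dX_t=-\nabla V(X_t)\,dt+\sqrt{2D}\,d\boldsymbol{B}_t,\qquad X_0=x.
\]
There is no explosion, because $L|x|^2\le C(1+|x|^2)$. Write $P_tf(x)=\mathbb{E}f(X_t^x)$, and let $P_t^*\nu$ be the law of $X_t$ when $X_0\sim\nu$. The solution of \eqref{FPE} is $\rho_t=P_t^*\rho_0$. For $f\in C_c^\infty(\R^d)$, the function $P_tf$ is $C^2$ and satisfies Kolmogorov's equation \cite[Chapter 2]{LB}
\begin{equation}\label{Kolmogorov}
\partial_tP_tf=LP_tf=P_tLf .
\end{equation}
The noise cancels in $X_t^x-X_t^y$, so $\frac{d}{dt}|X^x_t-X^y_t|^2\le-2\lambda|X^x_t-X^y_t|^2$. Thus the $C^1$ flow $x\mapsto X_t^x$ is $e^{-\lambda t}$-Lipschitz. The chain rule with Jensen's inequality gives the first bound below, and applying the flow to a coupling of $\nu$ and $\nu'$ gives the second:
\begin{equation}\label{flow}
|\nabla P_tf|^2\le e^{-2\lambda t}P_t|\nabla f|^2,\qquad
W_2(P_t^*\nu,P_t^*\nu')\le e^{-\lambda t}W_2(\nu,\nu').
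\end{equation}

\subsection{Relative entropy and Wasserstein distance}
Set
\[
\tilde\lambda_D=\frac KD\,e^{-\osc(\phi)/D},\qquad \kappa=D\tilde\lambda_D .
\]
Under \eqref{V}, the Gibbs density satisfies the logarithmic Sobolev inequality of Bakry--\'Emery and Holley--Stroock \cite{BE,HS}: for every positive $C^1$ probability density $\rho$,
\begin{equation}\label{LSI}
2\tilde\lambda_D\,\KL(\rho\|\rho_*)\le\int\Big|\nabla\log\frac{\rho}{\rho_*}\Big|^2\rho\,dx .
\end{equation}
Two standard consequences are Talagrand's inequality \cite{OV} and the decay of entropy along \eqref{FPE} \cite[Theorem 5.2.1]{BGL}:
\begin{equation}\label{T2}
W_2^2(\rho,\rho_*)\le\frac{2}{\tilde\lambda_D}\KL(\rho\|\rho_*)\ \text{ for all }\rho,\qquad
\KL(\rho_t\|\rho_*)\le e^{-2\kappa t}\,\KL(\rho_0\|\rho_*).
\end{equation}

We use Kantorovich duality in the following known form. Call a function $u\in C_c^\infty([0,1]\times\R^d)$, written $u_a(x)$, a \emph{subsolution} if $\partial_au_a+\frac12|\nabla u_a|^2\le0$.

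\begin{lemma}\label{lem:dual}
If $M\geq0$ and $\int u_1\,d\nu_1-\int u_0\,d\nu_0\le M^2/2$ for every subsolution $u$, then $W_2(\nu_0,\nu_1)\le M$.
\end{lemma}

\begin{proof}
Let $Q_af(x)=\min_y\{f(y)+|x-y|^2/(2a)\}$ and $Q_0f=f$. Kantorovich duality states that $\frac12W_2^2(\nu_0,\nu_1)$ is the supremum of $\int Q_1f\,d\nu_1-\int f\,d\nu_0$ over compactly supported Lipschitz $f$; see \cite[Theorem 5.10]{Villani} and \cite[Remark 3.6]{Kuwada}. For such $f$, the function $q(a,x)=Q_af(x)$ is Lipschitz and solves $\partial_aq+\frac12|\nabla q|^2=0$ almost everywhere \cite[Section 3.3]{Evans}. For $a\le2$ it vanishes outside a fixed ball. Convolve $q$ with a smooth probability density supported in $(-\eta,0)\times\{|x|<\eta\}$, where $\eta<1$. By Jensen's inequality the result is a subsolution, and it tends to $q$ uniformly as $\eta\to0$.
\end{proof}

\section{Parametric Fokker--Planck equation}\label{sec:para}

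\subsection{Setting}
We work in the setting of \cite[Section 3]{LLZZ}. The parameter set $\Theta\subset\R^m$ is open and convex. The maps $T_\theta$ are invertible and $C^2$ in $(\theta,x)$. Locally in $\theta$, the quantity $\|\partial_\theta T_\theta\|_F^2$ is dominated by a $p$-integrable function. We also keep the regularity conventions used there: $\rho_\theta(x)$ is positive and $C^1$, and $H$ is $C^1$, with a gradient that may be computed by differentiating under the integral sign and integrating by parts. The convention on $H$ is needed only in \eqref{gradH}.

Let $\langle\cdot,\cdot\rangle_\theta$ and $\|\cdot\|_\theta$ be the inner product and norm of vector fields in $L^2(\rho_\theta)$. Define
\[
w_k=(\partial_{\theta_k}T_\theta)\circ T_\theta^{-1},\qquad
g_\theta=\nabla V+D\nabla\log\rho_\theta=D\nabla\log(\rho_\theta/\rho_*).
\]
Let $\nabla\psi_k$ be the orthogonal projection of $w_k$ onto the gradient fields in $L^2(\rho_\theta)$. The matrix in \eqref{ODE}, assumed positive definite, and the projection error are
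\begin{equation}\label{delta}
G_{jk}(\theta)=\langle\nabla\psi_j,\nabla\psi_k\rangle_\theta,\qquad
\delta_0=\sup_{\theta\in\Theta}\ \min_{\xi\in\R^m}\Big\|g_\theta+\sum_k\xi_k\nabla\psi_k\Big\|_\theta^2 .
\end{equation}
We may assume $\delta_0<\infty$, so that $g_\theta\in L^2(\rho_\theta)$.

\subsection{The residual}
The \emph{residual} of a $C^1$ path $\theta_s$ in $\Theta$ is the vector field
\[
r_s=g_{\theta_s}+\sum_k\dot\theta_{s,k}\nabla\psi_k ,
\]
with $\psi_k$ taken at $\theta_s$. It measures the failure of $\rho_{\theta_s}$ to solve \eqref{FPE}, in the following sense.

\begin{lemma}\label{lem:weak}
Let $f_s(x)$ be $C^1$ in $(s,x)$ and $C^2$ in $x$, with $f$, $\partial_sf$, $\nabla f$ and $Lf$ bounded. Then
\[
\frac{d}{ds}\int f_s\,\rho_{\theta_s}\,dx=\int(\partial_sf_s+Lf_s)\,\rho_{\theta_s}\,dx+\langle r_s,\nabla f_s\rangle_{\theta_s}.
\]
\end{lemma}

\begin{proof}
By dominated convergence, the derivative of $\int f_s\rho_{\theta_s}dx=\int f_s(T_{\theta_s})\,dp$ is
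\[
\int\partial_sf_s\,\rho_{\theta_s}dx+\sum_k\dot\theta_{s,k}\langle w_k,\nabla f_s\rangle_{\theta_s}.
\]
Since $\nabla f_s$ is a gradient, $w_k$ may be replaced by $\nabla\psi_k$, and the sum becomes $\langle r_s-g_{\theta_s},\nabla f_s\rangle_{\theta_s}$. Next, integrate the identity $(Lf+g_\theta\cdot\nabla f)\rho_\theta=D\nabla\cdot(\rho_\theta\nabla f)$ against a cutoff $\chi(x/R)$. The right side contributes $O(1/R)$, and the left side is integrable. Letting $R\to\infty$ gives $-\langle g_\theta,\nabla f\rangle_\theta=\int Lf\,\rho_\theta\,dx$.
\end{proof}

\begin{lemma}\label{lem:res}
If $\theta_t$ solves \eqref{ODE}, then $\|r_t\|_{\theta_t}^2\le\delta_0$ and $\frac{d}{dt}H(\theta_t)=\|r_t\|_{\theta_t}^2-\|g_{\theta_t}\|_{\theta_t}^2$.
\end{lemma}

\begin{proof}
The first step of the preceding proof shows that $\partial_{\theta_k}\rho_\theta=-\nabla\cdot(\rho_\theta\nabla\psi_k)$ weakly. As the total mass is constant,
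\begin{equation}\label{gradH}
\partial_{\theta_k}H=\int(V+D\log\rho_\theta)\,\partial_{\theta_k}\rho_\theta\,dx=\langle g_\theta,\nabla\psi_k\rangle_\theta .
\end{equation}
Hence \eqref{ODE} says that $\langle r_t,\nabla\psi_k\rangle_{\theta_t}=0$ for all $k$. These are the normal equations of the least squares problem in \eqref{delta}, which proves the first claim. They also give $r_t\perp r_t-g_{\theta_t}$. Therefore $\frac{d}{dt}H(\theta_t)=\langle g_{\theta_t},r_t-g_{\theta_t}\rangle_{\theta_t}=\|r_t\|_{\theta_t}^2-\|g_{\theta_t}\|_{\theta_t}^2$.
\end{proof}

\section{Asymptotic properties and error estimates}\label{sec:error}
Put $K_1=\KL(\rho_{\theta_0}\|\rho_*)$, $K_2=\KL(\rho_0\|\rho_*)$ and
\begin{equation}\label{AB}
A=\frac{\sqrt2}{\kappa},\qquad
B=\sqrt{\Big|\frac{2K_1}{\tilde\lambda_D}-A^2\delta_0\Big|}+\sqrt{\frac{2K_2}{\tilde\lambda_D}} .
\end{equation}

\subsection{Asymptotic convergence}

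\begin{theorem}[Long time estimate]\label{thm:long}
If $\theta_t$ solves \eqref{ODE}, then $W_2(\rho_{\theta_t},\rho_t)\le A\sqrt{\delta_0}+Be^{-\kappa t}$.
\end{theorem}

\begin{proof}
Let $y(t)=2H(\theta_t)/\kappa=2\KL(\rho_{\theta_t}\|\rho_*)/\tilde\lambda_D$. Inequality \eqref{LSI} reads $\|g_{\theta_t}\|^2_{\theta_t}\ge\kappa^2y$. By Lemma \ref{lem:res},
\[
\dot y\le\frac2\kappa(\delta_0-\kappa^2y)\le-2\kappa\,(y-A^2\delta_0),
\qquad\text{so}\qquad
y(t)\le A^2\delta_0+|y(0)-A^2\delta_0|\,e^{-2\kappa t}.
\]
By \eqref{T2}, $W_2(\rho_{\theta_t},\rho_*)\le\sqrt{y(t)}$ and $W_2(\rho_t,\rho_*)\le(2K_2/\tilde\lambda_D)^{1/2}e^{-\kappa t}$. Add the two bounds.
\end{proof}

\subsection{Wasserstein error for the parametric equation}
The next theorem is the central step. For solutions of \eqref{ODE} its statement is \cite[Theorem 5.6]{LLZZ}.

\begin{theorem}[Finite time estimate]\label{thm:short}
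Let $(\theta_s)_{0\le s\le t}$ be a continuous, piecewise $C^1$ path in $\Theta$ with $\|r_s\|_{\theta_s}\le\varepsilon$. Then
\[
W_2(\rho_{\theta_t},\rho_t)\le e^{-\lambda t}E_0+\varepsilon J,\qquad J=\int_0^te^{-\lambda s}\,ds .
\]
\end{theorem}

\begin{proof}
Assume $t>0$. Define $a:[0,t]\to[0,1]$ by $a(0)=0$ and $\dot a(s)=e^{-\lambda(t-s)}/J$, so that $a(t)=1$. Given a subsolution $u$, take the test function
\[
f_s=P_{t-s}\,u_{a(s)} .
\]
Since $u$ is smooth with compact support, \eqref{Kolmogorov} and \eqref{flow} show that $f$, $\partial_sf$, $\nabla f$ and $Lf$ are bounded. They are continuous because the flow and its Jacobian are, so Lemma \ref{lem:weak} applies. Using in turn \eqref{Kolmogorov}, the subsolution property and \eqref{flow}, we get
\[
\partial_sf_s+Lf_s=\dot a\,P_{t-s}(\partial_au)_{a(s)}
\le-\frac{\dot a}{2}\,P_{t-s}|\nabla u_{a(s)}|^2
\le-\frac{|\nabla f_s|^2}{2J^2\dot a}.
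\]
Lemma \ref{lem:weak}, the Cauchy--Schwarz inequality and completion of the square now give
\[
\frac{d}{ds}\int f_s\,\rho_{\theta_s}\,dx
\le\varepsilon\|\nabla f_s\|_{\theta_s}-\frac{\|\nabla f_s\|_{\theta_s}^2}{2J^2\dot a}
\le\frac{\varepsilon^2J^2}{2}\,\dot a .
\]
Integration over $[0,t]$ yields $\int u_1\,\rho_{\theta_t}\,dx-\int u_0\,d(P_t^*\rho_{\theta_0})\le\varepsilon^2J^2/2$. By Lemma \ref{lem:dual}, $W_2(\rho_{\theta_t},P_t^*\rho_{\theta_0})\le\varepsilon J$. Finally, $W_2(P_t^*\rho_{\theta_0},\rho_t)\le e^{-\lambda t}E_0$ by \eqref{flow}.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Assume \eqref{V}. Let $\theta_t$ solve \eqref{ODE}, let $\rho_t$ solve \eqref{FPE}, and let $0<\mu\le\kappa$. The error $E(t)=W_2(\rho_{\theta_t},\rho_t)$ satisfies the following bounds for all $t\ge0$.
\begin{enumerate}
\item[(i)] If $\lambda>0$, then $E(t)\le\max\{\sqrt{\delta_0}/\lambda,\,E_0\}$.
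\item[(ii)] If $\lambda=0$ and $\sqrt{\delta_0}+E_0\le Be^{-\mu(A+1)}$, then
\[
E(t)\le\frac{\sqrt{\delta_0}}{\mu}\log\frac{B}{\sqrt{\delta_0}+E_0}+E_0,
\]
where the first term is read as $0$ when $\delta_0=0$.
\item[(iii)] If $\lambda<0$ and $\alpha=\mu/(|\lambda|+\mu)$, then
\[
E(t)\le A\sqrt{\delta_0}+B^{1-\alpha}\big(E_0+\sqrt{\delta_0}/|\lambda|\big)^{\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon=\sqrt{\delta_0}$. Lemma \ref{lem:res} and Theorems \ref{thm:short} and \ref{thm:long} give
\begin{equation}\label{two}
E(t)\le e^{-\lambda t}E_0+\varepsilon\int_0^te^{-\lambda s}ds,\qquad E(t)\le A\varepsilon+Be^{-\mu t}.
\end{equation}

(i) The first bound is a convex combination of $E_0$ and $\varepsilon/\lambda$.

(ii) If $\varepsilon=0$, the first bound suffices. Otherwise let $t_0=\mu^{-1}\log\big(B/(\varepsilon+E_0)\big)$, so that $t_0\ge A+1$ by hypothesis. For $t\le t_0$, the first bound is at most $\varepsilon t_0+E_0$. For $t\ge t_0$, the second is at most $(A+1)\varepsilon+E_0\le\varepsilon t_0+E_0$.

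(iii) Let $b=E_0+\varepsilon/|\lambda|$. The first bound is at most $be^{|\lambda|t}$. Since $\alpha|\lambda|=(1-\alpha)\mu$,
\[
E(t)-A\varepsilon\le\min\{be^{|\lambda|t},Be^{-\mu t}\}\le(be^{|\lambda|t})^{\alpha}(Be^{-\mu t})^{1-\alpha}=b^\alpha B^{1-\alpha}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem 5.11 of \cite{LLZZ} is the case $\mu=\mu_D=\kappa/2$. Its hypothesis $E_0<A\sqrt{\delta_0}+B$ is not needed, and its other smallness hypothesis is needed only in (ii). The choice $\mu=\kappa$ raises the exponent in (iii) from $\kappa/(2|\lambda|+\kappa)$ to $\kappa/(|\lambda|+\kappa)$. This gain comes simply from keeping the factor $2$ in \eqref{LSI}. The supremum in \eqref{delta} is used only along the trajectory, so restricting it to the trajectory gives the a posteriori version of the theorem.
\end{remark}

\subsection{Wasserstein error for the time discrete scheme}
Write $\xi=-G^{-1}\nabla_\theta H$, $t_n=nh$ and $|v|_G^2=v^{\mathrm T}Gv$. Suppose that the forward Euler iterates $\theta_{t_{n+1}}=\theta_{t_n}+h\,\xi(\theta_{t_n})$, $0\le n<N$, stay in $\Theta$. Interpolate them linearly to a path $\theta_s$, and set
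\[
C=\max_{0\le n<N}\ \sup_{t_n\le s\le t_{n+1}}\frac1h\,\big|\xi(\theta_{t_n})-\xi(\theta_s)\big|_{G(\theta_s)} .
\]
This constant is bounded independently of $h$ if the paths stay in a set where $G$ is bounded and $\xi$ is bounded and Lipschitz.

\begin{corollary}[Forward Euler scheme]
For $0\le n\le N$,
\[
W_2(\rho_{\theta_{t_n}},\rho_{t_n})\le e^{-\lambda t_n}E_0+(\sqrt{\delta_0}+Ch)\int_0^{t_n}e^{-\lambda s}\,ds .
\]
\end{corollary}

\begin{proof}
On $(t_n,t_{n+1})$, the field $r_s$ differs from the least squares residual at $\theta_s$ by $\sum_k(\xi_k(\theta_{t_n})-\xi_k(\theta_s))\nabla\psi_k$, whose norm is at most $Ch$. Apply Theorem \ref{thm:short} with $\varepsilon=\sqrt{\delta_0}+Ch$.
\end{proof}

This is a bound of the form $O(\sqrt{\delta_0})+O(Ch)+O(E_0)$, as in \cite[Theorem 5.14]{LLZZ}. Our constant $C$ is a different one, and the hypothesis $\nabla^2V\preceq\Lambda I$ made there is not required.

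\section{Discussion}\label{sec:discussion}
The Hessian bound enters the estimate of Theorem \ref{thm:short} only through \eqref{flow}. The proof is unchanged if $e^{-\lambda t}$ is replaced throughout by any positive continuous function for which \eqref{flow} holds. Better information on the exact semigroup therefore passes directly to the parametric equation.

A recent preprint of Lu \cite{Lu}, which was not used above, supplies such information. Suppose that $\nabla^2V$ is bounded below and that $(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge c_0|x-y|^2$, with $c_0>0$, whenever $|x-y|$ is large. Lu proves that \eqref{flow} then holds with $Me^{-ct}$ in place of $e^{-\lambda t}$, for some $M,c>0$. His hypothesis follows from \eqref{V}. Indeed, restrict $V$ to a segment of length $R\ge1$, parametrized by arc length. Then
\[
V'(R)-V'(0)\ge[V(R)-V(R-1)]-[V(1)-V(0)]-|\lambda|\ge K(R-1)-2\osc(\phi)-|\lambda| .
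\]
With Lu's result, our argument thus gives
\[
W_2(\rho_{\theta_t},\rho_t)\le M\big(e^{-ct}E_0+\sqrt{\delta_0}/c\big)
\]
for every sign of $\lambda$. The logarithm in (ii) and the exponent in (iii) can therefore be removed, at the price of different constants and a much deeper input.

\appendix
\section{The constant $B$}\label{app}
The formula for $B$ printed in \cite{LLZZ} has $2K_1$ where \eqref{AB} has $2K_1/\tilde\lambda_D$. The factor $1/\tilde\lambda_D$ from Talagrand's inequality is dropped in the first display of the proof of Theorem 5.9 there. With that factor restored, their proof gives \eqref{AB}. The following example shows that the theorem fails with the printed value.

Let $d=1$. Take a smooth $V$ that equals $U(x)=x^2/2$ outside a compact set, has its unique global minimum at $0$, and satisfies $V'<0$ on $[2,10]$. Then $\lambda=\min V''<0$. The solution of $\dot x=-V'(x)$ started at $2$ reaches $10$ at some time $t_1$. As $D\to0$, we have $\mu_D\to0$, the density $\rho_*$ tends in $W_2$ to the point mass at $0$, and the diffusion started at $2$ tends to $10$ in $L^2$ at time $t_1$. Since $\mu_DA=1/\sqrt2$, we can fix $D$ so that
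\begin{equation}\label{counter}
e^{\mu_D(A+1)}<3,\qquad W_2(P_{t_1}^*\sigma,\rho_*)>4\,W_2(\sigma,\rho_*),
\end{equation}
where $\sigma$ is the point mass at $2$. By continuity in $W_2$, \eqref{counter} also holds for $\sigma=P^*_{\theta_0}(q\rho_*)$, with some $\theta_0>0$ and some probability density $q\rho_*$ such that $q$ is smooth, positive, and constant outside a compact set.

Let $\Theta=(0,\infty)$. Let $T_\theta$ be the increasing map that sends the standard Gaussian to $\rho_\theta=P_\theta^*(q\rho_*)=(P_\theta q)\rho_*$. Differentiating the distribution function in $\theta$ gives $\partial_\theta T_\theta=-g_\theta\circ T_\theta$. Here $g_\theta=D(P_\theta q)'/P_\theta q$ is bounded, locally uniformly in $\theta$. It is not identically zero, because $q\not\equiv1$ and $P_\theta$ is injective on $L^2(\rho_*)$. So the family is admissible, $\delta_0=0$, and \eqref{ODE} reads $\dot\theta=1$.

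Take $\rho_0=\rho_*$. Then $E(t_1)>4E_0>0$, and the printed constant is $B'=\sqrt{2K_1}$. The dilation $x\mapsto\ell x$, $V\mapsto\ell^2V(\cdot/\ell)$, $D\mapsto\ell^2D$ multiplies all distances by $\ell$ and preserves $\lambda$, $\mu_D$, $A$ and $K_1$. Choose $\ell$ so that $B'=3E_0$. By \eqref{counter}, both smallness hypotheses of \cite[Theorem 5.11]{LLZZ} hold with $B'$. Its conclusion would be $E(t_1)\le(B')^{1-\alpha}E_0^\alpha\le3E_0$, a contradiction.

\end{document}
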